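\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Approximation Ratio of Incremental PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The incremental singular value decomposition (iSVD) is a standard method for principal component analysis of a stream. It stores a matrix of rank $\ell$, adds each new point, and discards the smallest eigenvalue. It has no step size and performs very well in experiments. It can also fail badly when the order of the points is adversarial, so the natural question is how much it can lose on shuffled or IID data.

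In this paper, we determine this loss up to a constant factor. For every matrix with $n$ rows in random order and every $\ell\ge k$, the rank-$k$ reconstruction error of iSVD is, with probability $0.9$, within a factor $O(1+k\log n/(\ell-k+1))$ of the optimum. In particular, plain iSVD with $\ell=k$ is an $O(k\log n)$-approximation. We prove a matching lower bound on IID streams for $\log\log n\le k\le\ell\le n^{1/4}$, and one that matches within a factor $\log\log n$ for smaller $k\ge2$. Thus, for $k\ge2$, no fixed stored rank gives a bounded ratio on all IID streams.
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) takes a matrix $A$ with rows $a_1,\dots,a_n\in\RR^d$ and solves
\begin{equation}\label{eq:pca}
\tau=\min_{\Pi}\ \|A-A\Pi\|_F^2,
\end{equation}
where $\Pi$ ranges over the orthogonal projectors of rank $k$. When the rows arrive one at a time and a $d\times d$ matrix is too large to store, the most direct approach is to truncate after every update:
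\begin{equation}\label{eq:isvd}
M_j=\mathcal H_\ell\big(M_{j-1}+a_ja_j^\top\big),\qquad M_0=0 .
\end{equation}
Here $\mathcal H_\ell$ keeps the $\ell\ge k$ largest eigenvalues and sets the others to zero. This is the incremental SVD (iSVD), also called incremental PCA. It has been discovered several times \cite{hall,levy,brand}.

Its empirical record is strong. It was the best method in the study of stochastic PCA by Arora et al.\ \cite{arora12}. In the comparison of matrix sketches by Desai, Ghashami and Phillips \cite{desai}, it tended to beat the earlier methods that have guarantees. Yet it can converge to a wrong direction on a two-point distribution \cite{arora13}, and it fails dramatically on adversarially ordered rows \cite{desai}. Its lack of guarantees is pointed out in \cite{arora13,desai,moses}.

Much of the theory of streaming PCA therefore concerns other algorithms. Frequent Directions shrinks all stored eigenvalues at each step. With stored rank $\ell$, its approximation ratio for (\ref{eq:pca}) is at most $1+k/(\ell-k+1)$ in any order \cite{fd}. Oja's rule and its relatives take stochastic gradient steps, and their rates are well understood \cite{bdf,jain,azl}. For (\ref{eq:isvd}) itself, there are a posteriori bounds in terms of the discarded singular values \cite{cgv}. The closest statistical result is due to Eftekhari, Hauser and Grammenos \cite{moses}. They analyze a block version on Gaussian data and bound the ratio by a power of the number of blocks, with an exponent that depends on the spectrum. These works leave open the worst-case ratio of iSVD on shuffled data, and whether it must grow with $n$.

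\textbf{Main contributions.}

(a) We prove that iSVD in random order has ratio $O(1+k\log n/(\ell-k+1))$ on every matrix (Theorem \ref{thm:upper}). There is no condition on row norms, eigenvalue gaps, coherence or dimension. The bound holds for every $\ell\ge k$, including the version with $\ell=k$ studied in \cite{arora12,arora13}.

(b) We construct IID streams on which this ratio is attained (Theorem \ref{thm:lower}). The factor $\log n$ is thus a property of the algorithm, and shuffling does not make iSVD as safe as Frequent Directions.

(c) We locate the stored rank at which iSVD becomes asymptotically optimal. For $\log\log n\le k\le\ell\le n^{1/4}$, its worst-case ratio tends to $1$ if and only if $\ell/(k\log n)\to\infty$ (Corollary \ref{cor:tight}).

\section{Preliminaries}

\begin{table}[h]
\caption{Main notation}
\centering
\begin{tabular}{ll}
\hline
$k,\ \ell,\ m$ & target rank, stored rank, and $m=\ell-k+1$\\
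$P,\ \tau$ & an optimal projector and the optimal value in (\ref{eq:pca})\\
$\beta_i$ & $\|a_i-Pa_i\|^2$, so that $\sum_i\beta_i=\tau$\\
$S_j,\ M_j$ & $\sum_{i\le j}a_ia_i^\top$ and the stored matrix\\
$\delta_j$ & the eigenvalue discarded at step $j$\\
$E_j$ & the total discarded matrix $S_j-M_j$\\
$\hat P,\ \err$ & the output projector and $\|A-A\hat P\|_F^2$\\
\hline
\end{tabular}
\end{table}

We write $\ip XY=\tr(XY)$ for symmetric matrices, $\preceq$ for the semidefinite order, and $\|\cdot\|$ for the Euclidean or operator norm. Eigenvalues are listed in decreasing order. Logarithms are natural, and $\log_+=\max(\log,0)$. The letters $C,c$ denote positive absolute constants that may change from line to line. Ties between eigenvalues are broken by any fixed rule.

\begin{assumption}\label{as:order}
The matrix $A$ is arbitrary, and its rows are presented in uniformly random order.
\end{assumption}

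\begin{remark}\label{rem:iid}
An IID sample from any distribution satisfies Assumption \ref{as:order} conditionally on the multiset of its rows. Hence upper bounds pass from random order to IID streams, and lower bounds pass in the opposite direction.
\end{remark}

We need two deterministic lemmas. The first reduces the problem to the mass discarded inside the optimal subspace.

\begin{lemma}\label{lem:basic}
Number the rows in order of arrival. Then $\delta_j\le\frac1m\sum_{i\le j}\beta_i$ and $\err\le\tau+\ip P{E_n}$.
\end{lemma}
\begin{proof}
Each step discards a semidefinite matrix, so $E_j\succeq0$ and $\delta_j\le\lambda_{\ell+1}(S_j)$. By interlacing, this is at most the $m$-th eigenvalue of $(I-P)S_j(I-P)$, whose trace is $\sum_{i\le j}\beta_i$. For the second claim, $\ip{\hat P}{S_n}\ge\ip{\hat P}{M_n}\ge\ip P{M_n}=\ip P{S_n}-\ip P{E_n}$.
\end{proof}

Lemma \ref{lem:basic} alone gives the ratio $1+n/m$. To improve it, we use a smoothed stored matrix that reacts weakly to truncation. For $M\succeq0$ and $\theta>0$, put
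\[
Q=\theta(M+\theta I)^{-1},\qquad K(M)=M^2(M+\theta I)^{-1}.
\]
Thus $K(M)=M-\theta(I-Q)$, and $Q$ is a soft projector onto the kernel of $M$.

\begin{lemma}\label{lem:step}
Let $0<\mu\le\theta$ and $M'=M+aa^\top-\delta uu^\top$ with $\|u\|=1$. Suppose that either $\delta=0$, or $a\notin\operatorname{range}M$ and $(\delta,u)$ is the least positive eigenpair of $M+aa^\top$, with $\delta\le\mu$. Then
\[
K(M')=K(M)+aa^\top-xx^\top-\kappa uu^\top,
\]
where $x=Qa/\sqrt{1+a^\top Qa/\theta}$ and $\kappa=\delta^2/(\delta+\theta)$. We have $\|x\|^2\le\theta$ and $\kappa\le\min(\delta/2,\mu^2/\theta)$. If $0\preceq Y\preceq I$, $y'=a^\top QYQa$ and $q=a^\top Q(I-Y)Qa$, then
\begin{equation}\label{eq:cancel}
x^\top Yx+\kappa\le y'+q\min(y'+q,\mu)/\theta .
\end{equation}
\end{lemma}
\begin{proof}
The identity follows from the Sherman--Morrison formula and the removal of one eigenvalue. The bound on $x$ follows from $Q^2\preceq Q$, and the bound on $\kappa$ from $\delta\le\mu\le\theta$.

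If $\delta>0$, let $a_0$ be the component of $a$ in $\ker M$. It lies in the range of $M+aa^\top$ and has Rayleigh quotient $\|a_0\|^2\le\|Qa\|^2=y'+q$. So in all cases $\delta\le\sigma:=\min(y'+q,\mu)\le a^\top Qa$. Therefore $\kappa\le\frac{\sigma}{\sigma+\theta}(y'+q)$ and $x^\top Yx\le\frac{\theta}{\sigma+\theta}y'$. Adding these gives (\ref{eq:cancel}).
\end{proof}

\section{The iSVD Algorithm in Random Order}

Algorithm \ref{alg} states the method. Stored in factored form, $M_j$ takes $O(d\ell)$ numbers. All other objects in this paper belong to the analysis only.

\begin{algorithm}[H]
\caption{Incremental SVD (iSVD)}\label{alg}
\begin{algorithmic}
\State {\bfseries Input:} ranks $k\le\ell$ and rows $a_1,\dots,a_n$.
\State $M_0=0$
\For{$j=1$ to $n$}
\State $M_j=\mathcal H_\ell(M_{j-1}+a_ja_j^\top)$
\EndFor
\State {\bfseries Output:} the projector $\hat P$ onto $k$ top eigenvectors of $M_n$.
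\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose Assumption \ref{as:order} holds. Let $1\le k\le\ell$ and $\epsilon,\rho\in(0,1]$. With probability at least $1-\rho$,
\[
\err\le\Big(1+\epsilon+\frac{C}{\epsilon^4\rho^6}\cdot\frac{k\log(en)}{\ell-k+1}\Big)\tau .
\]
\end{theorem}

We have not optimized the powers of $\epsilon$ and $\rho$. The complete proof is in the Appendix.

\textit{Proof Sketch}: Give the rows uniform arrival times $t\in(0,1)$. With high constant probability, every eigenvalue discarded at time $t$ is $O(t\tau/m)$. A direction is then in danger if the stored matrix has little mass there, while the waiting rows carry much mass there in pieces small enough to be discarded. Our potential maximizes this difference over soft projectors $Y$, with each waiting row's contribution capped.

The cap grows with $t$, which raises the potential. But a row above the cap is too large to be discarded, and its possible arrival pays for that growth. For the other rows, the expected loss is the same sum evaluated at $QYQ$, and optimality of $Y$ bounds it. Two logarithmic barriers keep $Y$ stable. One has rank $k$ and costs $O(k\tau/m)$ each time $t$ doubles, which gives the term $k\log n/m$. The components outside the optimal subspace are charged only once over the whole stream. \qed

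Barrier potentials for sums of rank-one matrices are due to Batson, Spielman and Srivastava \cite{bss}. They were applied to random sums in \cite{sv} and interpreted as regularized maximization in \cite{alo}. Capped quadratic forms are a standard device for lower tails; see \cite{oliveira}. We also use the leave-one-out bound on leverage scores from \cite{cohen}. The additional difficulty here is that the sum is repeatedly truncated in directions that depend on its past.

\begin{corollary}\label{cor:upper}
Under Assumption \ref{as:order}, each of the following holds with probability at least $0.9$. If $\ell=k$, then $\err\le Ck\log(en)\,\tau$. If $\ell=2k$, then $\err\le C\log(en)\,\tau$. If $\ell\ge C\epsilon^{-5}k\log(en)$, then $\err\le(1+\epsilon)\tau$.
\end{corollary}

So iSVD may converge to a wrong subspace, as in \cite{arora13}, but the cost of that mistake is limited on every data set.

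\section{The Matching Lower Bound}

Theorem \ref{thm:upper} allows a new loss at each of $\log n$ time scales. We now show that all these losses can occur, and in the same direction.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $2\le k\le\ell\le n^{1/4}$. Put $\chi=1$ if $k\ge\log\log n$, and $\chi=\log\log n$ otherwise. There is a distribution with bounded support in $\RR^{\ell+1}$ such that, for $n$ IID rows, with probability at least $0.99$ we have $\tau>0$ and
\[
\err\ge\Big(1+\frac c\chi\cdot\frac{k\log n}{\ell-k+1}\Big)\tau .
\]
\end{theorem}

\textit{Proof Sketch}: Frequent rows along $m$ coordinate axes occupy all but $k-1$ of the stored directions. They force a threshold that grows linearly in time. The other rows are rare and lie in $k$ further coordinates. Their first $k-1$ coordinates have widely separated magnitudes, so the algorithm fits the $k-1$ largest rows almost exactly. A row's last coordinate is compared with the threshold only once $k-1$ larger rows have arrived. By then the threshold has overtaken it. The Appendix gives the details. \qed

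Let $\mathcal A(n,k,\ell)$ be the infimum of the numbers $\alpha$ such that, for every matrix with $n$ rows in random order, $\err\le\alpha\tau$ with probability at least $0.9$. The two theorems and Remark \ref{rem:iid} give the following.

\begin{corollary}\label{cor:tight}
For $n\ge n_0$ and $\log\log n\le k\le\ell\le n^{1/4}$,
\[
\mathcal A(n,k,\ell)=\Theta\Big(1+\frac{k\log n}{\ell-k+1}\Big).
\]
Along any sequence in this range, $\mathcal A(n,k,\ell)\to1$ if and only if $\ell/(k\log n)\to\infty$. For all fixed $\ell\ge k\ge2$, we have $\mathcal A(n,k,\ell)\to\infty$ as $n\to\infty$.
\end{corollary}

In this range, a constant ratio requires stored rank of order $k\log n$ for iSVD, while $2k$ suffices for Frequent Directions.

\section{Conclusion}

We have determined the worst-case approximation ratio of incremental PCA on shuffled and IID data, with or without extra stored directions, for $\log\log n\le k\le\ell\le n^{1/4}$. Truncation errors do accumulate, at a logarithmic rate. Some questions remain. For $2\le k<\log\log n$ our bounds differ by a factor $\log\log n$, and for $k=1$ we give only the upper bound. Our hard distributions have a very large range of row norms, and we do not determine the ratio when that range is restricted. We also treat only updates by one row at a time.

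\newpage
\onecolumn
\appendix

\subsection{Proof of Theorem \ref{thm:upper}}

If $\tau=0$, Lemma \ref{lem:basic} gives $\err=0$. Assume $\tau>0$, and put $\lambda=2\tau/(\rho m)$.

\medskip\noindent\textbf{Step 1: Arrival times.}
Let $t_0=1/(4n)$, and let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$. Row $i$ arrives at time $t_i=t_0+(1-t_0)U_i\ge U_i$. The resulting order is uniform. At time $t>t_0$, each row that is still waiting arrives at rate $1/(1-t)$.

The process $t^{-1}\sum_{U_i\le t}\beta_i$ is a nonnegative reverse martingale with mean $\tau$. By Doob's inequality, it stays below $2\tau/\rho$ with probability at least $1-\rho/2$. On this event, Lemma \ref{lem:basic} shows that every eigenvalue discarded at a time $t$ is at most $\lambda t$.

From now on we study a \emph{guarded process}. When $a$ arrives at time $t$, it adds $aa^\top$ to $M$. It then removes the least positive eigenvalue if the rank has just increased, the rank exceeds $\ell$, and that eigenvalue is at most $\lambda t$. On the event above, it coincides with iSVD. Let $E$ be its total discarded matrix. We will prove that, for every $\eta\in(0,\eta_0]$ with $\eta_0$ a small absolute constant,
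\begin{equation}\label{eq:goal}
\EE\ip PE\le C\big(\eta\tau+\eta^{-4}k\lambda\log(en)\big).
\end{equation}
Take $\eta=c\epsilon\rho$. Markov's inequality with failure probability $\rho/2$, together with Lemma \ref{lem:basic}, then gives the theorem.

\medskip\noindent\textbf{Step 2: The potential.}
At time $t$, set
\[
\mu=\lambda t,\qquad \theta=\mu/\eta,\qquad T=\theta/\eta^2 .
\]
The ratios $\bar\theta=\theta/t$ and $\bar T=T/t=\lambda/\eta^3$ are constants. Define $Q$ and $K=K(M)$ from the current $M$ and $\theta$, and put $R=I-Q$. Lemma \ref{lem:step} applies to every arrival in the guarded process.

Let $F(y)=\theta f(y/\theta)$. Here $f(0)=0$, and $f'$ equals $1$ on $[0,8]$, decreases linearly to $0$ on $[8,16]$, and vanishes afterwards. Then $F$ is concave and $C^1$, with
\begin{equation}\label{eq:F}
\min(y,\theta)\le F(y)\le12\theta,\qquad F(y)-yF'(y)\le16\theta\,(1-F'(y)),\qquad y\le2F(y)\ \text{ if }y\le16\theta .
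\end{equation}
Give row $i$ the weight
\[
\omega_i=1+\xi\gamma_i,\qquad \gamma_i=\frac{\beta_i}{\beta_i+\mu},\qquad\xi=C_1\eta\le1 ,
\]
where the absolute constant $C_1$ is fixed in Step 5. Put $\zeta_i=\gamma_i(1-\gamma_i)=-t\,\partial_t\gamma_i$.

Let $\mathcal U$ be the set of waiting rows. Let $L=(\sum_{i\notin\mathcal U}Pa_ia_i^\top P)^{1/2}$, which has rank at most $k$. For $0\preceq X\prec I$, define
\[
J(X)=\frac t8\sum_{i\in\mathcal U}\omega_iF(a_i^\top Xa_i)-\ip KX+T\log\det(I-X)+T\log\det\Big(I+\frac{L(X-X^2)L}{2T}\Big).
\]
The map $X\mapsto X-X^2$ is matrix concave, so $J$ is strictly concave. Also $J(X)\to-\infty$ as $\|X\|\to1$. Hence $J$ has a unique maximizer $Y$. The potential is
\[
\Phi=J(Y)/t\ \ge\ J(0)/t=0 .
\]
At time $t_0$ we have $K=L=0$, so $\Phi\le3n\bar\theta t_0\le\bar\theta$.

Put $W=I-Y$ and $G=YW^{-1}=W^{-1}-I$. Let $\Pi$ be the projector onto the range of $W^{1/2}QP$, so that $\tr\Pi\le k$. Define
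\[
Y^\sharp=RYR+QW^{1/2}\Pi W^{1/2}Q,\qquad \Omega=\ip Y{K(I-Q^2)}+T\ip G{I-Q^2}\ge0 .
\]
For a vector $a$, we use the notation
\[
y=a^\top Ya,\quad y'=a^\top QYQa,\quad q=a^\top QWQa,\quad y^\sharp=a^\top Y^\sharp a,\quad w=F'(y),\quad\beta=\|a-Pa\|^2 .
\]
Its leverage is $p=\min\{\|v\|^2:Lv=Pa\}$, with $p=\infty$ if there is no such $v$. A subscript $i$ refers to $a=a_i$.

Since $(I-\Pi)W^{1/2}Qa=(I-\Pi)W^{1/2}Q(a-Pa)$, we have $q+a^\top RYRa\le y^\sharp+\beta$. Also $a^\top RYRa\le y^\sharp$. Using $a=Qa+Ra$, $YW\preceq Y$ and $YW\preceq W$, we obtain
\begin{equation}\label{eq:small}
q\le y^\sharp+\beta,\qquad a^\top YWa\le\min(y,\,2y^\sharp+2\beta),\qquad y-2\sqrt{yy^\sharp}\le y'\le2y+2y^\sharp .
\end{equation}

\medskip\noindent\textbf{Step 3: Consequences of optimality.}

\begin{claim}\label{cl:opt}
At every time and state,
\begin{align}
\sum_{i\in\mathcal U}\omega_iw_i\big(y_i'-y_i+y_i^\sharp/6\big)&\le16k\bar T-4\Omega/t,\label{eq:key}\\
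\sum_{i\in\mathcal U}F(\|PQa_i\|^2)&\le2\sum_{i\in\mathcal U}F(y_i)+24k\bar T.\label{eq:read}
\end{align}
\end{claim}
\begin{proof}
Let $0\preceq X\preceq I$ and $Y_s=(1-s)Y+sX$ for $0\le s<1$. Matrix concavity gives $Y_s-Y_s^2\succeq(1-s)(Y-Y^2)$. As $L$ has rank at most $k$, the last term of $J(Y_s)$ is at least its value at $Y$ plus $kT\log(1-s)$. The derivative of $J(Y_s)$ at $s=0$ is nonpositive, so
\begin{equation}\label{eq:vi}
\frac t8\sum_{i\in\mathcal U}\omega_iw_i\,a_i^\top(X-Y)a_i\le\ip{K+TW^{-1}}{X-Y}+kT .
\end{equation}

For any symmetric $H$, we have $\ip{W^{-1}}{HYH}\le\ip G{H^2}$. Indeed, in an eigenbasis of $Y$ with eigenvalues $\upsilon_i$, the right side minus the left side equals
\[
\frac12\sum_{i,j}H_{ij}^2(\upsilon_i-\upsilon_j)\Big(\frac1{1-\upsilon_i}-\frac1{1-\upsilon_j}\Big)\ge0 .
\]
Apply this with $H=Q$ and $H=R$. Since $K$ commutes with $Q$ and $R^2\preceq I-Q^2$, we get
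\[
\ip{K+TW^{-1}}{QYQ-Y}\le-\Omega,\qquad \ip{K+TW^{-1}}{RYR}\le\Omega .
\]
Next, $QKQ\preceq\theta I$ and $QW^{-1}Q\preceq2W^{-1}+2R(I+G)R$. Therefore
\[
\ip{K+TW^{-1}}{QW^{1/2}\Pi W^{1/2}Q}\le k\theta+4kT+2T\ip G{R^2}\le5kT+2\Omega .
\]
We have $Y^\sharp\preceq(I-Q^2)+QWQ=I-QYQ$, so $X=QYQ+Y^\sharp/6$ is allowed in (\ref{eq:vi}). For this $X$, the right side of (\ref{eq:vi}) is at most $2kT-\Omega/2$. This proves (\ref{eq:key}).

Now take $X=QPQ$. Then $\ip K{X-Y}\le k\theta$ and $\ip{W^{-1}}{X-Y}=\tr X+\ip G{X-I}\le k$. So the right side of (\ref{eq:vi}) is at most $3kT$. By concavity, $F(a_i^\top Xa_i)\le F(y_i)+w_ia_i^\top(X-Y)a_i$. Multiplying by $\omega_i\in[1,2]$ and summing gives (\ref{eq:read}).
\end{proof}

\medskip\noindent\textbf{Step 4: Stability of the maximizer.}
For $0\preceq X\prec I$, put $D=X-Y$. Let $\mathcal B(X)\ge0$ be the amount by which the sum of the two log-determinant terms of $J(X)$ falls below its linearization at $Y$. We have $\ip{\nabla J(Y)}D\le0$, and each $F$-term lies below its own linearization. Hence, for each $i\in\mathcal U$,
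\begin{equation}\label{eq:lin}
J(X)\le J(Y)-\mathcal B(X),\qquad
J(X)-\frac t8\omega_iF(a_i^\top Xa_i)\le J(Y)-\mathcal B(X)-\frac t8\omega_i\big(F(y_i)+w_ia_i^\top Da_i\big).
\end{equation}

\begin{claim}\label{cl:stab}
Let $a,x$ be any vectors, and put $\nu=2(a^\top YWa+\beta+Tp)$. If $\nu\le T/8$ and $x^\top Wx\le T/8$, then for all $0\preceq X\prec I$,
\[
2|a^\top Da|+x^\top Dx-\mathcal B(X)\le\frac CT\big(\nu^2+\nu y+(x^\top Wx)^2\big).
\]
\end{claim}
\begin{proof}
Let $\varphi(s)=s-\log(1+s)$, so that $\varphi(s)\ge\frac14\min(s^2,|s|)$ for $s>-1$. Let $N=I+L(Y-Y^2)L/(2T)$, and define
\[
D_0=-W^{-1/2}DW^{-1/2},\quad
D_1=\frac{N^{-1/2}L(D-YD-DY-D^2)LN^{-1/2}}{2T},\quad
D_2=\frac{N^{-1/2}LD^2LN^{-1/2}}{2T}.
\]
From $Y$ to $X$, the two log-determinants change by $\log\det(I+D_0)$ and $\log\det(I+D_1)$. Their linear parts are $\tr D_0$ and $\tr(D_1+D_2)$. Thus
\[
\mathcal B(X)=T\big(\tr\varphi(D_0)+\tr\varphi(D_1)+\tr D_2\big).
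\]
Put $s_0=\|D_0\|$, $s_1=\|D_1\|$ and $s_2=(\tr D_2)^{1/2}$. Write $a=z+b$, where $z=Pa=Lv$ and $\|v\|^2=p$. Then
\[
2T\|N^{1/2}v\|^2=2Tp+z^\top YWz\le\nu .
\]
It follows that $|z^\top(D-YD-DY-D^2)z|\le\nu s_1$ and $\|Dz\|\le\sqrt\nu\,s_2$. Also $\|Yz\|\le\sqrt y+\sqrt\beta$, $|b^\top Db|\le\beta s_0$ and $x^\top Dx\le s_0\,x^\top Wx$. The identity
\[
a^\top Da=z^\top(D-YD-DY-D^2)z+\|Dz\|^2+2(Yz+b)^\top Dz+b^\top Db
\]
now gives
\[
2|a^\top Da|+x^\top Dx\le(2\beta+x^\top Wx)s_0+2\nu s_1+2\nu s_2^2+4(\sqrt y+2\sqrt\beta)\sqrt\nu\,s_2 .
\]
For $0\le r\le T/4$ and $s\ge0$, we have $rs-\frac T4\min(s^2,s)\le r^2/T$. This handles the terms in $s_0$ and $s_1$, because $2\beta\le\nu\le T/8$. The terms in $s_2$, minus $Ts_2^2$, total at most $8(\sqrt y+2\sqrt\beta)^2\nu/T$. The claim follows.
\end{proof}

\medskip\noindent\textbf{Step 5: The effect of one arrival.}
Fix a waiting row $a$ and drop its subscript. Let $\Delta$ be the change in $\max J$ if this row arrives at time $t$. Define its charge by
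\[
g=T\log\frac2\eta\cdot\min(p,1)+\eta\frac{\min(\beta,\mu)^2}{\mu}+\min\Big(\frac{\beta^2}T,\theta\Big)+T\log_+\frac{\eta\beta}T .
\]

\begin{claim}\label{cl:row}
For suitable absolute constants $C_1$ and $\eta_0$,
\begin{equation}\label{eq:row}
\Delta+\frac{1-t}8\Big[\omega\big(F(y)-wy\big)-\xi\zeta F(y)\Big]\le\omega w\big(y'-y+y^\sharp/6\big)-\frac t{16}F(y)+Cg .
\end{equation}
\end{claim}
\begin{proof}
Take $x,\kappa,u$ from Lemma \ref{lem:step}. By that lemma and the matrix determinant lemma, the objective after the arrival is
\begin{equation}\label{eq:new}
J^+(X)=J(X)-\frac t8\omega F(a^\top Xa)-a^\top Xa+x^\top Xx+\kappa\,u^\top Xu+T\log(1+\psi).
\end{equation}
Here $\psi=z^\top H(2TI+HL^2H)^{-1}Hz$, with $z=Pa$ and $H=(X-X^2)^{1/2}$. We have
\[
\psi\le p,\qquad \psi\le\frac{z^\top Xz}{2T}\le\frac{a^\top Xa+\beta}T,\qquad x^\top Xx+\kappa\le2\theta .
\]

\emph{Exceptional rows.} Suppose $\beta\ge\eta T$ or $p\ge\eta$. Then $g\ge\theta$. If $p\le1$, then (\ref{eq:new}) gives $\Delta\le2\theta+Tp$. If $p>1$, we use $T\log(1+\psi)\le a^\top Xa+T\log(1+\beta/T)$ and get
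\[
\Delta\le2\theta+T\log(2/\eta)+T\log_+(\eta\beta/T).
\]
In both cases $\Delta\le Cg$. Since $F(y)\le12\theta$ and $wy\le16\theta$, (\ref{eq:row}) follows.

From now on, $\beta<\eta T$ and $p<\eta$. In particular, $Tp\le g$ and $\beta^2/T\le g$.

\emph{Rows with $y\ge8\theta$.} Put $\tilde a=a\sqrt{8\theta/y}$. Then $a^\top Xa\ge\tilde a^\top X\tilde a\ge8\theta-|\tilde a^\top D\tilde a|$. For $\tilde a$, the parameter $\nu$ is at most $16\theta+2\beta+2Tp$, which is at most $T/8$ for small $\eta$. Apply Claim \ref{cl:stab} to $\tilde a$ and the zero vector. With (\ref{eq:new}) and the first inequality of (\ref{eq:lin}), this gives, for small $\eta$,
\begin{equation}\label{eq:B}
\Delta\le-6\theta+C\eta^2\theta+Cg\le-4\theta-\frac t{16}F(y)+Cg .
\end{equation}

\emph{Rows with $y\le16\theta$.} For small $\eta$, the hypotheses of Claim \ref{cl:stab} hold for $a$ and $x$. By (\ref{eq:small}) and $x^\top Wx\le\min(q,\theta)$, both $\nu$ and $x^\top Wx$ are at most $C(\min(y^\sharp,\theta)+\beta+Tp)$. Substitute the second inequality of (\ref{eq:lin}) into (\ref{eq:new}). The coefficient of $a^\top Da$ then has absolute value $1+t\omega w/8\le2$. So Claim \ref{cl:stab} gives
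\[
\Delta\le x^\top Yx+\kappa-y-\frac t8F(y)+C\big(\eta^2y^\sharp+\beta y/T+g\big).
\]
If $\beta>\mu$, then $\theta^2/T=\eta\mu\le g$. Hence $x^\top Yx+\kappa\le y'+g$ and $\beta y/T\le(\beta^2+y^2)/T\le Cg$.

If $\beta\le\mu$, then $\beta/\mu\le4\zeta$, so $\beta y/T\le4\eta\zeta y$. Moreover, by (\ref{eq:cancel}) and (\ref{eq:small}),
\[
x^\top Yx+\kappa-y'\le\eta y^\sharp+\frac\beta\theta\big(2y+3y^\sharp+\beta\big)\le4\eta y^\sharp+8\eta\zeta y+g .
\]
In both cases, with an absolute constant $C_0$ that does not depend on $C_1$,
\begin{equation}\label{eq:A0}
\Delta\le y'-y-\frac t8F(y)+C_0\big(\eta y^\sharp+\eta\zeta y+g\big).
\end{equation}

It remains to insert the weight $\omega$. By (\ref{eq:small}),
\[
y'-y=\omega(y'-y)+\xi\gamma(y-y')\le\omega(y'-y)+y^\sharp/12+12\xi^2\gamma^2y .
\]
If $\beta\le\mu$, then $\gamma^2\le\zeta$. If $\beta>\mu$, then $\xi^2y\le16C_1^2\eta\mu\le16C_1^2g$. Fix $C_1=64C_0$, and take $\eta_0$ so small that $\xi\le1$, $C_0\eta\le1/12$ and $12\xi^2\le C_0\eta$. By (\ref{eq:F}), the terms containing $\zeta y$ total at most
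\[
2C_0\eta\zeta y\le\frac{\xi\zeta}{16}F(y)\le\frac{1-t}8\xi\zeta F(y)+\frac t{16}F(y).
\]
So (\ref{eq:A0}) becomes
\begin{equation}\label{eq:A}
\Delta-\frac{1-t}8\xi\zeta F(y)\le\omega\big(y'-y+y^\sharp/6\big)-\frac t{16}F(y)+Cg .
\end{equation}

Finally, $w>0$ implies $y\le16\theta$, and $w<1$ implies $y\ge8\theta$. We may therefore add $w$ times (\ref{eq:A}) to $1-w$ times (\ref{eq:B}). By (\ref{eq:F}), $\frac18\omega(F(y)-wy)\le4\theta(1-w)$, and (\ref{eq:row}) follows.
\end{proof}

\medskip\noindent\textbf{Step 6: Integration.}
Between arrivals, $M$, $L$ and $\mathcal U$ are fixed. The maximizer is unique and stays in a compact subset of $\{0\preceq X\prec I\}$. By Danskin's theorem, $\partial_t\Phi$ is therefore the partial derivative of $J/t$ at $Y$. We have
\[
t\,\partial_tF(y)=F(y)-yF'(y),\qquad \partial_t(K/t)=-M(I-Q^2)/t^2 ,
\]
and the two log-determinant terms of $J/t$ are nonincreasing in $t$. Since $M\preceq K+\theta I$ and $Y\preceq G$, we also have $\ip Y{M(I-Q^2)}\le\Omega$. Therefore
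\[
t\,\partial_t\Phi\le\frac18\sum_{i\in\mathcal U}\Big[\omega_i\big(F(y_i)-w_iy_i\big)-\xi\zeta_iF(y_i)\Big]+\frac\Omega t .
\]
The full drift of $\Phi$ is $\mathcal L\Phi=\partial_t\Phi+\frac1{t(1-t)}\sum_{i\in\mathcal U}\Delta_i$. Summing (\ref{eq:row}) over $\mathcal U$ and using (\ref{eq:key}) gives
\[
t(1-t)\,\mathcal L\Phi\le16k\bar T-\frac t{16}\sum_{i\in\mathcal U}F(y_i)+C\sum_{i\in\mathcal U}g_i .
\]
Now $\|Px_i\|^2\le\min(\|PQa_i\|^2,\theta)\le F(\|PQa_i\|^2)$. So (\ref{eq:read}) yields
\[
\mathcal L\Phi\le\frac{17k\bar T}{t(1-t)}+\frac1{1-t}\sum_{i\in\mathcal U}\Big(\frac{Cg_i}t-\frac{\|Px_i\|^2}{32}\Big).
\]
On $[t_0,1-t_0]$, the process has finitely many states and bounded rates, so Dynkin's formula applies. Below, $x_i,g_i,p_i$ are evaluated just before row $i$ arrives. Recall that $\Phi\ge0$ and that $\Phi\le\bar\theta$ at time $t_0$. The expected number of arrivals after $1-t_0$ is at most $1$, and each has $\|x_i\|^2\le\bar\theta$. We obtain
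\begin{equation}\label{eq:sumx}
\EE\sum_{i=1}^n\|Px_i\|^2\le Ck\bar T\log(en)+C\,\EE\sum_{i=1}^n g_i/t_i .
\end{equation}

We next bound the charges. For the $j$-th row to arrive, $p/(1+p)$, read as $1$ when $p=\infty$, is the leverage score of $Pa$ among the first $j$ projected rows. These $j$ scores sum to at most $k$. By exchangeability, the mean of this one is at most $k/j$. Hence $\EE\sum_i\min(p_i,1)\le2k\log(en)$.

The other three terms of $g_i$ depend only on $\beta_i$ and $t_i$. The density of $t_i$ is at most $2$, and
\[
\int_0^\infty\Big[\eta\min\Big(\frac{\beta^2}{\lambda t^2},\lambda\Big)+\min\Big(\frac{\beta^2}{\bar Tt^2},\bar\theta\Big)+\bar T\log_+\frac{\eta\beta}{\bar Tt}\Big]dt=2\eta\beta+2\eta\beta+\eta\beta .
\]
Thus
\begin{equation}\label{eq:sumg}
\EE\sum_ig_i/t_i\le2k\bar T\log(2/\eta)\log(en)+10\eta\tau .
\end{equation}

Finally, consider the matrix $M-K=\theta(I-Q)\succeq0$, which starts at $0$. Between arrivals its derivative is $\bar\theta R^2\preceq\bar\theta I$. At an arrival it changes by $xx^\top-(\delta-\kappa)uu^\top$, and $\delta-\kappa\ge\delta/2$. Hence
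\[
\tfrac12E\preceq\bar\theta I+\sum_ix_ix_i^\top .
\]
Take the inner product with $P$, and use (\ref{eq:sumx}), (\ref{eq:sumg}) and $\bar T=\lambda/\eta^3$. This proves (\ref{eq:goal}) and the theorem. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\noindent\textbf{Step 1: Rows of separated magnitudes.}
For a \emph{level} $s\in(0,1)$, a function $h\ge0$ and a parameter $\Lambda>1$, define
\[
a(s)=\big(\Lambda^{1-s}v(s),\ h(s)\big)\in\RR^k,\qquad v(s)=(1,s,\dots,s^{k-2}).
\]
Fix a finite sequence of levels, with repetitions allowed. Among the first $j$ rows, call a row \emph{exposed} if at least $k-1$ distinct levels smaller than its own are present. Let $r_j$ be the sum of $h(s)^2$ over the exposed rows.

\begin{claim}\label{cl:limit}
Run (\ref{eq:isvd}) on these rows with stored rank $k-1$. As $\Lambda\to\infty$, we have $\lambda_k(S_j)\to r_j$ and $\delta_j\to r_j-r_{j-1}$ for every $j$.
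\end{claim}
\begin{proof}
While at most $k-1$ distinct levels are present, all these quantities are zero. Otherwise, let $s_*$ be the $(k-1)$-th smallest distinct level among the first $j$ rows.

Let $u=(u',u'')\in\RR^{k-1}\times\RR$ be a unit vector, depending on $\Lambda$, such that $u^\top a(s)=O(1)$ for the levels $s\le s_*$ that are present. Their vectors $v(s)$ form an invertible Vandermonde matrix, so $\|u'\|=O(\Lambda^{s_*-1})$. Hence
\begin{equation}\label{eq:limit}
uu^\top\to e_ke_k^\top,\qquad (u^\top a(s))^2\to h(s)^2\quad\text{for every }s>s_* .
\end{equation}
Choosing $u$ orthogonal to the rows with $s\le s_*$ gives $\limsup\lambda_k(S_j)\le r_j$. So (\ref{eq:limit}) also applies to a bottom eigenvector of $S_j$, which gives $\lambda_k(S_j)\to r_j$.

Write $E_j=\sum_{i\le j}\delta_iu_iu_i^\top$, where $u_i$ is a unit vector with $M_iu_i=0$. We have $\delta_i\le\lambda_k(S_i)=O(1)$, so $u_i^\top S_iu_i=u_i^\top E_iu_i=O(1)$. Hence $u_iu_i^\top\to e_ke_k^\top$ at every step where at least $k$ distinct levels are present. Consequently, $u^\top E_ju=\tr E_j+o(1)$ whenever $uu^\top\to e_ke_k^\top$.

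Taking $u=u_j$ gives $\tr E_j\ge\lambda_k(S_j)-o(1)$. Taking a bottom eigenvector of $S_j$ and using $E_j\preceq S_j$ gives $\tr E_j\le\lambda_k(S_j)+o(1)$. So $\tr E_j\to r_j$, and the claim follows by subtraction.
\end{proof}

\medskip\noindent\textbf{Step 2: The distribution.}
Write $\RR^{\ell+1}=\RR^k\oplus\RR^m$. For each of the last $m$ coordinate vectors, a row equals $\sqrt{2m}$ times that vector with probability $1/(2m)$. We call these rows \emph{fillers}. With total probability at most $2n^{-3/5}$, a row is \emph{special}, of the form $(a(s),0)$. Otherwise it is zero.

From now on, $j$ counts all rows, and $r_j$ refers to the special rows among the first $j$. We will choose the law of $s$ and the function $h$ so that the following hold with probability $1-o(1)$ as $n\to\infty$, uniformly in $k$ and $\ell$.
\begin{enumerate}
\item[(i)] No special row arrives at a step $j\le\sqrt n$. For $\sqrt n\le j\le n$, each of the last $m$ diagonal entries of $S_j$ lies in $[j/2,2j]$.
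\item[(ii)] $r_j-r_{j-1}<j/2$ for all $j$.
\item[(iii)] $r_n\ge cnk\log n/\chi$.
\end{enumerate}
None of these events depends on $\Lambda$. By Chernoff's bound and $m\le n^{1/4}$, property (i) fails with probability at most $2n^{-1/10}+2mn\exp(-\sqrt n/(16m))=o(1)$.

\emph{The case $k\ge\log\log n$.} Let the level have density $1$ on $(0,n^{-3/5})$, so that a row is special with probability $n^{-3/5}$. Put $h(s)^2=k/(100s)$ for $s\ge n^{-2/3}$, and $h(s)=0$ otherwise. Almost surely, all levels are distinct.

For $0\le i\le\lceil\log_2n\rceil$, consider the event that at least $k$ of the first $\min(2^i,n)$ rows have level at most $k/(25\cdot2^i)$. Its probability is at most $(e/25)^k\le e^{-2k}\le(\log n)^{-2}$. So with probability $1-o(1)$, none of these events occurs.

At step $j$, at most one row becomes exposed. If its level is $s$, then $k$ of the first $j$ rows have level at most $s$. Choosing $2^i\in[j,2j)$ gives $s>k/(50j)$. Hence $h(s)^2<j/2$, which is (ii).

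The number of rows with level below $n^{-2/3}$ is binomial with mean $n^{1/3}$. So it exceeds $k$ with probability $1-o(1)$. In that case, $r_n$ is the sum of $h(s)^2$ over all special rows. This sum has mean $nk\log n/1500$ and variance at most $k^2n^{5/3}$. Chebyshev's inequality gives (iii).

\emph{The case $2\le k<\log\log n$.} Put $B=(\log n)^{4/(k-1)}\ge e^4$. The levels are the numbers $s=n^{-3/5}B^{-i}\ge n^{-2/3}$, for integers $i\ge0$. Level $s$ has probability $s$, and $h(s)^2=1/(8s)$. For large $n$, the number of levels is between $(k-1)\log n/(60\log\log n)$ and $\log n$.

Row $j$ has level at most $1/(j\log^2n)$ with probability at most $2/(j\log^2n)$. So with probability $1-o(1)$, for every $j$, all levels present at step $j$ exceed $1/(j\log^2n)$. By Chernoff's bound, also with probability $1-o(1)$, level $s$ occurs between $sj/2$ and $2sj$ times in the first $j$ rows, for all pairs with $sj\ge\log^2n$.

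The rows that become exposed at step $j$ share a single level $s$. At that step, some level that is present is at most $s/B^{k-1}=s/\log^4n$. Therefore $sj>\log^2n$ and $r_j-r_{j-1}\le2sj\,h(s)^2=j/4$. This is (ii). At step $n$, every level except the $k-1$ smallest contributes at least $n/16$ to $r_n$. This is (iii).

\medskip\noindent\textbf{Step 3: The run of the algorithm.}
Fix an outcome satisfying (i)--(iii), and let $\Lambda$ be large. We show by induction that $M_j$ is block diagonal, with its first block following the process of Claim \ref{cl:limit} and its second block containing all fillers seen so far.

Such a matrix has rank at most $(k-1)+m=\ell$. So a filler or a zero row causes no loss. Suppose a special row arrives at step $j$. By (ii) and Claim \ref{cl:limit}, the least eigenvalue of the updated first block is below $j/2$. By (i), all eigenvalues of the second block are at least $j/2$. So the truncation acts in the first block, which completes the induction.

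At the end, $E_n$ stays bounded as $\Lambda\to\infty$. Hence the first block of $M_n$ has $k-1$ eigenvalues that tend to infinity, and a unit kernel vector $u$. The output therefore consists of the orthogonal complement of $u$ in $\RR^k$ and one direction in $\RR^m$.

Let $\sigma$ be the total squared norm of the fillers. Projecting onto $\RR^k$ shows that $\tau\le\sigma\le2mn$. Also $\tau>0$, because $S_n$ is nonsingular. By (i) and Claim \ref{cl:limit}, for large $\Lambda$,
\[
\err\ge u^\top S_nu+\sigma-2n\ge\tau+r_n-3n .
\]
For $n\ge n_0$, property (iii) gives $r_n-3n\ge r_n/2$. Hence
\[
\frac{\err}\tau\ge1+\frac{r_n}{4mn}\ge1+\frac c\chi\cdot\frac{k\log n}m .
\]
Choose $n_0$ so that (i)--(iii) have probability above $0.995$. On each such outcome, the last bound holds for all sufficiently large $\Lambda$. By Fatou's lemma, it holds with probability at least $0.99$ for some fixed $\Lambda$. For that $\Lambda$, the distribution has bounded support. \qed

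\end{document}
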